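\documentclass[11pt]{article}
\usepackage[left=0.9in,top=1in,right=0.9in,bottom=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\real}{\mathbb{R}}
\newcommand{\xs}{\mathsf{x}^\star}
\newcommand{\e}{\mathrm{e}}

\title{\LARGE\bf A Short Convergence Proof for the High-Resolution Model of the Triple Momentum Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, George and Kia modeled the triple momentum (TM) method by a high-resolution ordinary differential equation (ODE). Their main theorem asserts exponential convergence on strongly convex costs for arbitrary parameters, and an explicit error bound for the TM parameters. We give a short, self-contained proof of the whole theorem. We split the damping coefficient into the desired rate and a remainder, after which a single identity for a Lyapunov function of a known form covers all parameter values. The proof uses no Hessian, no free Young parameter and no input-to-state stability result. It gives a strictly larger rate, in closed form, with the same constant in the error bound. It also closes a gap in the original derivation of that constant.
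\end{abstract}

\section{Introduction}

Large optimization problems in learning and in networked control are mostly solved with gradient information alone, and momentum is the usual means of solving them quickly. The heavy-ball method~\cite{Polyak} and Nesterov's accelerated gradient method~\cite{Nesterov} are the classical examples. For smooth, strongly convex costs, the triple momentum (TM) method~\cite{VFL} improves on Nesterov's guaranteed rate while still using one gradient per step.

Continuous-time models make such methods accessible to Lyapunov analysis~\cite{SBC,WRJ,Siegel}. The high-resolution models of~\cite{Shi} retain terms of the order of the square root of the stepsize, and so distinguish methods that share a limiting ODE. In~\cite{SGK}, Sun, George and Kia derive such a model for the TM method. Their main result, \cite[Theorem 4.1]{SGK}, has two parts. Part (a) gives exponential convergence at a rate $p^\star$ for all admissible parameters, however badly tuned. Part (b) gives an error bound with an explicit constant for the TM parameters.

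Several other analyses bear on this ODE. In~\cite{AABR}, Hessian-driven damping is rewritten as a first-order system without the Hessian, and in~\cite{ChenLuo} such a system is analyzed with the sum of the cost and one square. The stability theorem of~\cite{Zhang} applies when $\gamma\sqrt{\mu\alpha}\le1/2$, in the notation introduced below. In~\cite[Theorem 10]{AFK} and~\cite[Theorem 3.1]{GSH}, the gradient is evaluated at an extrapolated point, as it is here, but both the damping and the extrapolation are restricted.

The closest works are those of Maskan, Zygalakis, Eftekhari and Yurtsever~\cite{Maskan} and of Wang and Peypouquet~\cite{WP}. In~\cite[Corollary 2]{Maskan}, the rate for the TM parameters is raised to $\frac43\sqrt\mu$, with an unspecified constant. The general result behind it, \cite[Theorem 4]{Maskan}, requires $\gamma\sqrt{\mu\alpha}<3/2$. In~\cite{WP}, a family of energy functions is introduced for Hessian-driven damping. For strongly convex costs, the damping is then split in the fixed ratios $1:1$ or $1:2$ and is assumed to be bounded above. Neither part of~\cite[Theorem 4.1]{SGK} is contained in these convergence statements. To our knowledge, the original argument is the only earlier one that addresses the whole theorem.

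In this paper, we prove both parts by one short computation. We do not claim the form of our Lyapunov function as new. It is the member $\omega=0$ of the family in~\cite[Eq.~(5)]{WP}, it appears in~\cite[Eq.~(16)]{Maskan}, and it descends from~\cite{WRJ,Siegel,ChenLuo}. What we add is a split of the damping that is admissible for all parameters, an averaging argument that disposes of the max--min problem defining $p^\star$, and a short derivation of the constant in part (b).

\emph{Notations}: $\|\cdot\|$ is the Euclidean norm. We write $f\in\mathcal S_{M,L}$ if $f:\real^n\to\real$ is differentiable, $\nabla f$ is $L$-Lipschitz, and $f(\mathsf y)\ge f(\mathsf x)+\nabla f(\mathsf x)^\top(\mathsf y-\mathsf x)+\frac M2\|\mathsf y-\mathsf x\|^2$ for all $\mathsf x,\mathsf y$, where $0<M\le L$. If $f(0)=0$ and $\nabla f(0)=0$, these properties give
\begin{subequations}
\begin{align}
 f(\mathsf y)&\ge\tfrac M2\|\mathsf y\|^2, & \nabla f(\mathsf y)^\top\mathsf y-f(\mathsf y)&\ge\tfrac M2\|\mathsf y\|^2,\label{eq:sc}\\
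 f(\mathsf y)&\le\tfrac L2\|\mathsf y\|^2, & \|\nabla f(\mathsf y)\|&\le L\|\mathsf y\|.\label{eq:lip}
\end{align}
\end{subequations}

\section{Problem definition}

Let $f\in\mathcal S_{M,L}$, let $\xs$ be its unique minimizer, and put $\kappa=L/M$ and $\rho=1-1/\sqrt\kappa$. The discrete-time TM method~\cite{VFL} is the iteration
\begin{gather*}
\epsilon_{j+1}=\epsilon_j+\beta(\epsilon_j-\epsilon_{j-1})-\alpha\nabla f(y_j),\\
y_j=\epsilon_j+\gamma(\epsilon_j-\epsilon_{j-1}),\qquad x_j=\epsilon_j+\delta(\epsilon_j-\epsilon_{j-1}),
\end{gather*}
with the parameters
\begin{equation}\label{eq:param}
(\alpha,\beta,\gamma,\delta)=\Big(\frac{1+\rho}{L},\ \frac{\rho^2}{2-\rho},\ \frac{\rho^2}{(1+\rho)(2-\rho)},\ \frac{\rho^2}{1-\rho^2}\Big).
\end{equation}
Unless we invoke~\eqref{eq:param}, the parameters $\alpha,\beta,\gamma,\delta$ are arbitrary positive numbers with $\beta\ne1$. We write
\[
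\mu=\Big(\frac{1-\beta}{\sqrt\alpha\,(1+\beta)}\Big)^2,\qquad a=\sqrt\mu>0,\qquad c=1+\sqrt{\mu\alpha}.
\]
The rate asserted in~\cite{SGK}, which we have to match, is
\begin{equation}\label{eq:pstar}
p^\star=\max_{\phi>0}p(\phi),\qquad
p(\phi)=\min\Big\{\frac a2,\ \frac{3M}{4a(1+\phi)},\ \frac{1}{\gamma\sqrt\alpha\,(1+1/\phi)},\ \frac{4a}{3+2/\phi}\Big\}.
\end{equation}

\section{Continuous-Time Representation of the TM Method}\label{sec:ode}

The high-resolution model of~\cite{SGK} is
\begin{equation}\label{eq:ode}
\ddot\varepsilon+2a\,\dot\varepsilon+c\,\nabla f(Y)=0,\qquad
Y=\varepsilon+\sqrt\alpha\,\gamma\,\dot\varepsilon,\qquad
X=\varepsilon+\sqrt\alpha\,\delta\,\dot\varepsilon .
\end{equation}
Since $\nabla f$ is Lipschitz, each initial condition determines a unique $C^2$ solution $\varepsilon$ on $[0,\infty)$.

In the proofs we may assume that
\begin{equation}\label{eq:norm}
\xs=0,\qquad f(\xs)=0,\qquad\alpha=1 .
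\end{equation}
The first two conditions are translations. For the third, use the time $t/\sqrt\alpha$ and the cost $\alpha f$. This multiplies $M,L,\mu$ by $\alpha$ and all rates by $\sqrt\alpha$, and leaves $\beta,\gamma,\delta,\rho,c$ unchanged.

Each way of splitting the damping $2a$ into two parts gives a first-order form of~\eqref{eq:ode}, of the kind used in~\cite{AABR,ChenLuo,Maskan}.

\begin{lem}[First-order form]\label{lem:form}
Assume~\eqref{eq:norm}. For $r\in\real$, let $\lambda=2a-r$, $k=c(1-r\gamma)$, $g=\nabla f(Y)$ and $w=\dot\varepsilon+2a\varepsilon-rY$. Then
\begin{equation}\label{eq:form}
\dot Y=(w-\lambda Y)-\gamma c\,g,\qquad \dot w=-r(w-\lambda Y)-k\,g .
\end{equation}
\end{lem}
\begin{proof}
By~\eqref{eq:ode}, $\dot Y+2aY=(\dot\varepsilon+2a\varepsilon)+\gamma(\ddot\varepsilon+2a\dot\varepsilon)=w+rY-\gamma cg$, which is the first equation. Substituting it into $\dot w=-cg-r\dot Y$ gives the second.
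\end{proof}

\section{Convergence Analysis}

In place of $p^\star$ we use the rate $q$ defined by
\begin{equation}\label{eq:q}
\frac1q=\max\Big\{\frac1a,\ \gamma\sqrt\alpha+\frac{a}{cM}\Big\}.
\end{equation}

\begin{lem}[Comparison of the rates]\label{lem:rate}
We have $q>p^\star$.
\end{lem}
\begin{proof}
The first entry in~\eqref{eq:pstar} gives $1/p(\phi)\ge2/a$. Averaging the reciprocals of the second and third entries, with weights $\frac1{1+\phi}$ and $\frac\phi{1+\phi}$, gives $1/p(\phi)\ge\frac{4a}{3M}+\gamma\sqrt\alpha$. Both bounds are independent of $\phi$ and, as $c>1$, exceed the corresponding entries of~\eqref{eq:q}.
\end{proof}

The next result is~\cite[Theorem 4.1]{SGK} with $q$ in place of $p^\star$. By Lemma~\ref{lem:rate}, it implies the original statement.

\begin{thm}[Stability and convergence of the TM model]\label{thm:main}
Let $f\in\mathcal S_{M,L}$.

\noindent(a) Let $\alpha,\beta,\gamma,\delta>0$ and $\beta\neq1$. Along every solution of~\eqref{eq:ode}, $f(Y(t))-f(\xs)=O(\e^{-qt})$, and the distances from $\varepsilon(t)$, $X(t)$ and $Y(t)$ to $\xs$ are $O(\e^{-qt/2})$.

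\noindent(b) Suppose further that the parameters are given by~\eqref{eq:param} and that, for some $Y_0\in\real^n$,
\begin{equation}\label{eq:init}
\varepsilon(0)=Y_0-\frac{\alpha\gamma^2c\,\nabla f(Y_0)}{1-2\gamma\sqrt{\mu\alpha}},\qquad
\dot\varepsilon(0)=\frac{\sqrt\alpha\,\gamma c\,\nabla f(Y_0)}{1-2\gamma\sqrt{\mu\alpha}} .
\end{equation}
(The denominator is positive, since $\gamma<\frac12$ and $\mu\alpha\le1$.) Then
\[
f(Y(t))-f(\xs)\le\frac{1.5\,\|Y_0-\xs\|^2}{\alpha}\,\e^{-qt},\qquad t\ge0 .
\]
\end{thm}

\begin{proof}
Assume~\eqref{eq:norm} and take $r=q$ in Lemma~\ref{lem:form}. Definition~\eqref{eq:q} gives $q\le a\le\lambda$ and $kM\ge qa>0$.

(a) Let $V=kf(Y)+\frac12\|w\|^2$. When we differentiate along~\eqref{eq:form}, the terms $\pm k\,g^\top w$ cancel, and
\begin{equation}\label{eq:id}
\dot V+qV=\frac{q\lambda^2}{2}\|Y\|^2-k\big(\lambda\,g^\top Y-qf(Y)\big)-\frac q2\|w-\lambda Y\|^2-k\gamma c\|g\|^2 .
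\end{equation}
By~\eqref{eq:sc},
\[
\lambda\,g^\top Y-qf(Y)=\lambda\big(g^\top Y-f(Y)\big)+(\lambda-q)f(Y)\ge(2\lambda-q)\frac M2\|Y\|^2 .
\]
Dropping the last two terms of~\eqref{eq:id} and using $kM\ge qa$ and $\lambda=2a-q$, we get
\[
\dot V+qV\le\frac q2\big(\lambda^2-a(2\lambda-q)\big)\|Y\|^2=-\frac{q^2(a-q)}2\|Y\|^2\le0 .
\]
Hence $\e^{qt}V$ is nonincreasing, and
\begin{equation}\label{eq:decay}
\frac M2\|Y(t)\|^2\le f(Y(t))\le\frac{V(0)}k\,\e^{-qt}.
\end{equation}
Solving $\gamma\dot\varepsilon+\varepsilon=Y$ gives $\varepsilon(t)=\e^{-t/\gamma}\varepsilon(0)+\frac1\gamma\int_0^t\e^{-(t-s)/\gamma}Y(s)\,ds$, which is $O(\e^{-qt/2})$ because $q<1/\gamma$. The same estimate follows for $X=\varepsilon+\frac\delta\gamma(Y-\varepsilon)$.

(b) By~\eqref{eq:init}, $Y(0)=Y_0$ and $\dot Y(0)=(1-2\gamma a)\dot\varepsilon(0)-\gamma c\nabla f(Y_0)=0$. Thus $w(0)=\lambda Y_0+\gamma c\nabla f(Y_0)$ by~\eqref{eq:form}, and~\eqref{eq:lip} gives
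\begin{equation}\label{eq:C}
\frac{V(0)}k\le C\|Y_0\|^2,\qquad C=\frac12\Big(L+\frac{(\lambda+\gamma cL)^2}{k}\Big).
\end{equation}
In view of~\eqref{eq:decay}, it remains to show that $C\le\frac32$. Put $\theta=1-\rho$. With $\alpha=1$, the relations~\eqref{eq:param} give
\begin{equation}\label{eq:tm}
L=1+\rho,\quad M=\theta^2L,\quad\gamma L=\beta,\quad c=1+a=\frac2{1+\beta},\quad a=\theta\,\frac{2+\rho}{2-\rho\theta}.
\end{equation}
Since $0\le\rho\theta\le\frac14$, we have $\theta\le a\le2\theta$. Therefore
\[
\gamma+\frac a{cM}\le\frac\beta L+\frac{1+\beta}{\theta L}=\frac{1+\rho^2}{\theta(1+\rho)}\le\frac1\theta ,
\]
and so $q\ge\theta$. Next, $\gamma cL=c\beta=1-a$, so that $\lambda+\gamma cL=1+a-q>0$. This number is at most $1+\theta$, because $a\le2\theta$ and $q\ge\theta$. It is also at most $k=1+a-q\gamma c$, because $\gamma c\le\gamma cL\le1$. Hence $2C\le(1+\rho)+(1+\theta)=3$.
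\end{proof}

\begin{rem}[Comparison with the original proof]
The proof in~\cite{SGK} differentiates~\eqref{eq:ode} to obtain an equation containing $\nabla^2f$, which need not exist everywhere for $f\in\mathcal S_{M,L}$. It uses a Lyapunov function with two squares, bounds that function and its derivative separately by four terms each, and compares the coefficients. This is the origin of the four entries of~\eqref{eq:pstar} and of the Young parameter $\phi$. Identity~\eqref{eq:id} replaces these steps. For part (b), the argument in~\cite{SGK} arrives at the constant
\[
\frac{1.5\rho^4+3\rho^3-3.5\rho^2-4\rho+6}{-\rho^3+3\rho^2-4\rho+4}
\]
and replaces it by its limit $1.5$ as $\rho\to1$. That limit is not an upper bound: the value at $\rho=0.1$ is about $1.534$. Theorem~\ref{thm:main} shows that the stated estimate is nevertheless true.
\end{rem}

\begin{rem}[Role of the split]
For twice differentiable $f$, the inequality obtained by dropping the term in $\|w-\lambda Y\|^2$ from~\eqref{eq:id} is the case $\omega=0$ of~\cite[Lemma 1]{WP}. Two choices make it sufficient for all parameters. First, $r$ is the rate~\eqref{eq:q} rather than a fixed fraction of the damping, so $k$ stays positive however large $\gamma$ is. Second, we keep the surplus $(\lambda-q)f(Y)$. Without it, the rate for heavy damping would be about $cM/(2a)$, which can be smaller than $p^\star$.
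\end{rem}

\subsection{Analysis via loop transformation}

This subsection is not needed for Theorem~\ref{thm:main}. It shows that Lemma~\ref{lem:form} also yields, in a few lines, the rate $\frac43\sqrt\mu$ of~\cite[Corollary 2]{Maskan}, at the price of the constant $1.5$. We use the Lyapunov function of~\cite[Eq.~(32)]{Maskan} and absorb its negative quadratic term into the cost, as in the loop transformations of absolute stability theory~\cite[Chapter 7]{Khalil}.

Assume~\eqref{eq:param} and~\eqref{eq:norm}, with $0<\rho<1$. Substituting~\eqref{eq:tm} gives
\[
a\gamma+\frac{a^2}{cM}=\frac{(2+\rho)(2+\rho+2\rho^2\theta)}{2(4-\rho^2\theta^2)}
=\frac98-\frac{\theta^2(20+24\rho-\rho^2)}{8(4-\rho^2\theta^2)}<\frac98 .
\]
In particular, $q>\frac89a\ge\frac{16}9p^\star$ for the TM parameters. Now take $r=\frac23a$ in Lemma~\ref{lem:form}, so that $\lambda=2r$. The last display implies $\frac23a\gamma+\frac89\frac{a^2}{cM}<1$, that is, $r\lambda<kM$. Let $m=r\lambda/k\in(0,M)$ and $h=f-\frac m2\|\cdot\|^2$. Then $h$ is convex and $h\ge(1-\frac mM)f$. The vector $u=\nabla h(Y)=g-mY$ satisfies $u^\top Y\ge h(Y)\ge0$ and $u^\top g=\|u\|^2+m\,u^\top Y\ge0$. The second equation of~\eqref{eq:form} reads $\dot w=-rw-ku$, so
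\[
\frac{d}{dt}\Big(kh(Y)+\tfrac12\|w\|^2\Big)=-k\lambda\,u^\top Y-k\gamma c\,u^\top g-r\|w\|^2\le-2r\Big(kh(Y)+\tfrac12\|w\|^2\Big).
\]
It follows that $f(Y(t))-f(\xs)=O(\e^{-\frac43\sqrt\mu\,t})$.

\section{Numerical illustration}

The table evaluates our formulas for the TM parameters, to two decimals. It lists the upper bound $\sqrt\mu/2$ on $p^\star$, the rate $q$ of~\eqref{eq:q}, and the constant $C$ of~\eqref{eq:C}. The value $\kappa=100/81$ corresponds to $\rho=0.1$.
\begin{center}
\begin{tabular}{l|cccc}
$\kappa$ & $100/81$ & $4$ & $100$ & $\to\infty$\\\hline
$\sqrt\mu/(2\sqrt M)$ & $0.52$ & $0.58$ & $0.55$ & $0.53$\\
$q/\sqrt M$ & $1.05$ & $1.17$ & $0.99$ & $0.94$\\
$C$ & $0.80$ & $1.07$ & $1.42$ & $1.50$
\end{tabular}
\end{center}

\section{Conclusion}

We have derived both parts of the convergence theorem of Sun, George and Kia from one differential identity and the defining inequalities of $\mathcal S_{M,L}$. Tying the split of the damping to the rate lets a single square handle every choice of parameters, with no case distinction. The resulting rate is explicit and always exceeds the original one. For the TM parameters it is larger by a factor of more than $16/9$, and the error bound keeps the constant $1.5$.

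\end{document}
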